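# Label Agreement Against All Symmetric Norms: The Price of Detecting an Unknown Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense is fixed before the attacker decides whether to be dense, sparse, or something in between. We ask how well one detector can compete with all detectors that are told the attack, when the attack is bounded in any norm invariant under permutations and sign changes of the $d$ coordinates.

For every data distribution and every risk level $\alpha$, we prove that there is a single label-agreement detector with the following property. Whenever a specialized detector attains risk $\alpha$ in such a norm at radius $r$, the single detector attains risk $A\alpha$ at radius $r/D$, with both $A$ and $D$ of order at most $2^{\sqrt{\log_2 d}}=d^{o(1)}$. A classifier that cannot abstain may have to lose a factor $\sqrt d/2$ in radius.

We also find the **optimal worst-case trade-off among all detectors**. For $2^{\frac12\sqrt{\log_2 d}}\le D\le d$, it is $A=\Theta(2^\nu/\nu)$ with $\nu=\log d/\log D$, the growth rate of single-deletion-correcting codes.

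The general theorem is an existence result. We give efficient detectors in two cases: linearly separable classes, learned from clean examples, and isotropic Gaussian classes around known prototypes.

## 1 Introduction

Most guarantees against adversarial examples assume that the defender knows the norm in which the attack is small. An attacker is free to choose another. For classifiers this is a real obstruction, since robustness to dense and to sparse perturbations can be incompatible (Tramèr & Boneh, 2019). Rejecting suspicious inputs does not look like a remedy either. In any one norm, and ignoring computation, detection at radius $r$ is equivalent to classification at radius $r/2$ (Tramèr, 2022).

Li & Shoukry (2025) propose a way around the obstruction. Their detector, KoALA, has one head aimed at dense perturbations and one aimed at sparse perturbations, and it rejects when the two labels differ. They state a sufficient condition for this particular pair to detect an attack.

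Dense and sparse are only two of many shapes, however. A perturbation can spend part of its budget on one coordinate, part on ten, part on a hundred, and so on. Their proposal therefore raises a general question. *Can a few complementary heads cover every shape of attack that could have been defended individually? How many are needed, and could some other kind of detector do better?*

We answer this for symmetric norms, with no assumption on the data. These norms include every $\ell_p$ with $p\ge1$, the top-$k$ norms, and the norms whose balls are sums or intersections of such balls. We encode the shape of an attack as a staircase that takes one step, dense or sparse, at each scale. One head is needed for each member of a family of incomparable staircases, and the steps of such a family form a code that corrects one deletion.

Our contributions are the following.

- **One detector for all symmetric norms.** At any prescribed risk level, agreement loses only $d^{o(1)}$ in risk and in radius. Classifiers can lose $\sqrt d/2$ in radius, whatever factor in risk is allowed (Theorem 1, Proposition 3).
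- **Optimality of agreement.** No detector has a better worst-case trade-off, up to a constant factor when $2^{\frac12\sqrt{\log_2 d}}\le D\le d$. For $d^{1/3}\le D\le\sqrt d/2$, two suitably chosen heads are exactly optimal (Corollary 2).
- **Training on clean data.** For linearly separable classes, fewer than $2d$ linear programs per pair of classes give a detector whose certified radius, in every symmetric norm, is at least the best linear margin on the sample (Theorem 6).
- **A prototype detector.** For isotropic Gaussian classes with known means, isotonic regression covers all symmetric norms at an additive cost of about $\sqrt{\frac12\ln d}$ standard deviations. The leading constant is optimal for worst-case means (Theorem 7).

## 2 Related Work

**Detectors with guarantees.** Certified detectors such as that of Zhang et al. (2026) work in a declared norm. Tramèr (2022) remarks that the trade-off between perturbation types should extend to detectors. His reduction needs a triangle inequality, which a union of balls does not provide. Goldwasser et al. (2020) handle arbitrary test inputs by abstaining, but their learner sees the unlabeled test set. Our detector is fixed in advance.

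**Defenses against several attacks.** Croce & Hein (2020) derive $\ell_p$ certificates from $\ell_1$ and $\ell_\infty$ certificates, and Voráček & Hein (2022) certify prototype classifiers in several norms. Stutz et al. (2020) observe empirically that rejection transfers to unseen attacks. Granese et al. (2024) aggregate a given finite pool of detectors. Jonas & Evans (2020) note that a unanimous ensemble is robust wherever one member is. We use that observation, but compete with the best possible detector for each of infinitely many threat models. We know of no earlier distribution-free bounds for this problem.

**Symmetric norms and codes.** Rounding sorted vectors on a geometric grid is a standard tool (Andoni et al., 2017; Chakrabarty & Swamy, 2019). The closest geometric work is that of Gupta et al. (2023), on small sets of solutions that approximately minimize every symmetric norm. They prove size $d^{O(1/\epsilon)}$ at approximation $1+\epsilon$, and a lower bound $d^{\Omega(1/\log\log d)}$ at approximation $O(\log d)$. The use of incomparable staircase profiles for lower bounds also comes from this line of work. Our matching bounds rest on a link to the codes of Varshamov & Tenengolts (1965) and Levenshtein (1966), and on a counting argument of Kulkarni & Kiyavash (2013).

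## 3 Methodology

### 3.1 The Agreement Detector and Its Heads

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,m\}$. The coordinates may be pixels or features, provided that perturbations are measured in the same space. A *detector* is a Borel map $f:\mathbb R^d\to\{1,\dots,m,\bot\}$. A *classifier* is a detector that never outputs $\bot$.

Given a set $T$ of perturbations, $f$ *succeeds* at $(x,y)$ if
$$f(x)=y\qquad\text{and}\qquad f(x+\delta)\in\{y,\bot\}\ \text{ for all }\delta\in T.$$
The risk $R_T(f)$ is the probability of failure at $(X,Y)$, taken as outer probability when necessary. This is the risk of Tramèr (2022). It counts false alarms, and it allows an attacker who knows $f$ and has unlimited computation.

The *agreement* of heads $f_1,\dots,f_k$ outputs $y$ if every head outputs $y$, and $\bot$ otherwise. It satisfies
$$R_{T_1\cup\dots\cup T_k}(f)\le\sum_{i=1}^k R_{T_i}(f_i).\tag{1}$$
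Indeed, if each $f_i$ succeeds at $(x,y)$ against $T_i$, then $f(x)=y$, and head $i$ vetoes every wrong label on $x+T_i$. The difficulty is to cover infinitely many threat models with few heads.

Our heads are indexed by *staircases* of length $n$. These are integer sequences $a=(a_0,\dots,a_n)$ whose steps $a_j-a_{j-1}$ lie in $\{0,1\}$, with $a_0$ unrestricted. Informally, $D^{a_j}$ is the total amount that the attacker may spend on any $D^j$ coordinates. A step of $1$ is dense at that scale, and a step of $0$ is sparse.

Order staircases coordinatewise. Let $W_n$ be the largest size of an *antichain*, meaning a set of pairwise incomparable staircases.

### 3.2 Theoretical Guarantees

We work under the following conventions. The symbol $\log$ denotes the base-2 logarithm.

- **A1** *Symmetric threats.* A threat model is a *symmetric ball*: a compact convex set $K$ with nonempty interior, invariant under permutations and sign changes of coordinates. The radius is part of $K$.
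- **A2** *Informed competitors.* A set $K$ is *$\alpha$-defensible* if some detector has $R_K\le\alpha$. That detector may depend on $K$ and on the distribution.
- **A3** *Uninformed defender.* Our detector may depend on the distribution, on $\alpha$, and on the radius loss $D$, but not on $K$.

The *price* $A(d,D)$ is the infimum of all $\lambda$ with the following property. For every $m$, every distribution and every $\alpha>0$, some detector $f$ satisfies
$$R_{K/D}(f)\le\lambda\alpha\quad\text{for every $\alpha$-defensible symmetric ball }K.$$

**Theorem 1.** *For all integers $d,D\ge2$,*
$$W_{\lfloor\log d/\log(2D)\rfloor}\ \le\ A(d,D)\ \le\ W_{\lceil\log d/\log D\rceil}.$$
*The upper bound is achieved by the agreement of at most that many heads, even if the attacker chooses $K$ separately for each input. The lower bound holds for two balanced classes.*

*Moreover, $W_0=W_1=1$, $W_2=W_3=2$, and for $n\ge2$,*
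$$\frac{2^n}{n+1}\le W_n\le \mathrm{Del}_n\le\frac{2^n-2}{n-1},$$
*where $\mathrm{Del}_n$ is the size of the largest binary code of length $n$ that corrects one deletion.*

**Corollary 2.** *Let $d,D\ge2$ be integers and $\nu=\log d/\log D$.*

1. *If $\frac12\sqrt{\log d}\le\log D\le\log d$, then $A(d,D)=\Theta(2^\nu/\nu)$.*
2. *If $D\to\infty$ and $\nu\to\infty$, then $\log A(d,D)\cdot\log D=(1+o(1))\log d$.*
3. *The least $D$ with $A(d,D)\le D$ is $\Theta\big(2^{\sqrt{\log d}}/(\log d)^{1/4}\big)$.*
4. *If $d^{1/3}\le D\le\sqrt d/2$, then $A(d,D)=2$.*

Thus two well-chosen heads reduce the radius loss to about $d^{1/3}$. By (1) and the lower bound, no fixed number of heads of risk $\alpha$ can cover all defensible threats with loss $d^{o(1)}$.

**Proof sketch for Theorem 1.** The full proof is in Appendix A.

(i) *Rounding* (Proposition A.1). Every perturbation is described within a factor $D$ by a staircase.

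(ii) *Counting* (Proposition A.2). Two staircases whose step sequences agree after one deletion from each are comparable. An antichain is therefore a deletion code.

(iii) *Incompatibility* (Proposition A.3). An antichain yields attacks that can each be stopped cheaply, but only by rejecting different clean inputs.

(iv) *Conclusion.* The maximal defensible staircases form an antichain, and one head for each of them suffices.

The option to reject is essential. The next statement is a two-point form of the trade-off of Tramèr & Boneh (2019).

**Proposition 3.** *Let $1\le D<(1+\sqrt d)/2$. There are a distribution, an $\ell_1$ ball $K_1$ and an $\ell_\infty$ ball $K_\infty$ such that each ball admits a classifier of risk zero, but every classifier has risk at least $1/2$ against $K_1/D$ or $K_\infty/D$.*

For concentrated classes, the factor in risk can be exchanged for a Euclidean slack. Write $B_2$ for the Euclidean unit ball.

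**Corollary 4.** *Suppose each class is distributed as a $\sigma$-Lipschitz image of a standard Gaussian. Let $d\ge2$, $\alpha\in(0,1)$ and $t=\sigma\sqrt{2\ln(d/\alpha)}$. One detector has $R_{K/2}\le\alpha$ for every symmetric ball $K$ such that some detector succeeds against $K+2tB_2$ on more than half of every class.*

For quantized inputs, an upper bound also holds without convexity. Let $v^*$ list the absolute values of the entries of $v$ in nonincreasing order. Call $T\subseteq\mathbb R^d$ *solid* if $v\in T$ and $\delta^*\le v^*$ imply $\delta\in T$. Shrink both amplitude and support by setting
$$T^{(D)}=\{\delta:\ \text{for some }v\in T,\ \ \delta_i^*\le v^*_{\min(Di,d)}/D\ \text{ for all }i\}.$$
For example, the $\ell_0$ ball of radius $k<d$ becomes the $\ell_0$ ball of radius $\lfloor k/D\rfloor$.

**Proposition 5.** *Suppose clean and attacked inputs lie in $\{0,\dots,q\}^d$. For an integer $D\ge2$, put $L=\lfloor\log_Dd\rfloor+1$ and $Q=\lceil\log_Dq\rceil+1$. For every distribution and $\alpha>0$, one detector has $R_{T^{(D)}}\le\binom{L+Q}{Q}\alpha$ for all solid $\alpha$-defensible sets $T$.*

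### 3.3 Training from Clean Examples

Theorem 1 uses optimal heads, which may be hard to find. For linearly separable classes, maximum-margin hyperplanes can take their place.

**Theorem 6.** *Let $d\ge2$, and suppose the supports of the classes have pairwise disjoint convex hulls. Draw $N\ge2$ independent clean examples, and let $C_y$ be the convex hull of those labeled $y$. Fewer than $2d$ linear programs of polynomial size per pair of classes produce a detector $f$ with two properties.*

1. *If $f(x)=y$ and $f(x')=j$ are distinct labels, then in every symmetric norm*
$$\|x'-x\|\ge\tfrac12\min\{\|u\|:u\in C_j-C_y\}.$$
2. *With probability at least $1-\beta$ over the sample,*
$$\Pr[f(X)\ne Y]=O\!\left(\frac{m^2d\,(d\log N+\log(m/\beta))}{N}\right).$$

If a linear classifier is robust on the sample at radius $r$ in some norm, then the hulls are more than $2r$ apart in that norm. So $f$ is certified at every radius that such a classifier attains, in all symmetric norms together. At those radii its robust risk equals its clean error.

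### 3.4 An Isotonic Detector for Prototypes

KoALA represents each class by one prototype. In that setting all symmetric norms can be handled by one statistic per ordered pair of classes.

Let $c_1,\dots,c_m$ be the prototypes. For $y\ne j$, choose signed permutation matrices with
$$U_{yj}(c_j-c_y)=(c_j-c_y)^*,\qquad U_{jy}=-U_{yj}.$$
Let $\Pi$ be Euclidean projection onto the cone $M=\{w:w_1\ge\dots\ge w_d\ge0\}$. This is isotonic regression followed by clipping at zero, and it takes $O(d)$ time. Define
$$s_{yj}(x)=\|\Pi(U_{yj}(x-c_y))\|_2.$$
The *isotonic detector* outputs $y$ if $y$ is the only label with $\max_{j\neq y}s_{yj}(x)\le\tau$. Otherwise it outputs $\bot$.

Let $H_d=\sum_{i=1}^d1/i$. Define the Euclidean margin left by a threat $K$ as
$$\gamma(K)=\min_{y\ne j}\operatorname{dist}_2(c_j-c_y,K).$$

**Theorem 7.** *In parts 2 and 3, assume $X=c_Y+\sigma Z$ with $Z\sim N(0,I_d)$ independent of $Y$.*

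1. *If $K$ is a symmetric ball with $\gamma(K)>2\tau$, no perturbation in $K$ moves an accepted input to one accepted with a different label.*
2. *Let $\alpha\in(0,1)$, $u=\sqrt{2\ln(2m/\alpha)}$ and $\tau=\sigma(\sqrt{H_d/2}+u)$. The isotonic detector has $R_K\le\alpha$ for every symmetric ball with $\gamma(K)>\sigma(\sqrt{H_d/2}+2u)$.*
3. *For all sufficiently large $d$, there are two equiprobable prototypes for which every detector has $R_K\ge1/4$ for some symmetric ball with $\gamma(K)\ge\sigma(\sqrt{H_d/2}-4)$.*

When $K$ is known, linear tests need only a dimension-free margin (compare Bhagoji et al., 2019). Not knowing $K$ therefore costs an additive $\sigma(\sqrt{\frac12\ln d}+O(1))$ in the worst case, for fixed $m$ and $\alpha<1/4$.

## 4 Numerical Consequences

• **Objective.** We evaluate the proved bounds at common dimensions. No experiments were run.

• **Results and analysis.** For $224\times224$ color images, $d=150{,}528$. Theorem 1 and Proposition 3 give the following worst-case factors in risk.

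| Radius loss $D$ | Detectors | Classifiers |
|---|---|---|
| 54 | exactly 2 | unbounded |
| 20 | between 2 and 4 | unbounded |
| 8 | between 4 and 12 | unbounded |

The factor for classifiers remains unbounded up to $D=194$. For 512-dimensional embeddings, the term $\sqrt{H_d/2}$ in Theorem 7 is about $1.85$.

• **Limitations.** For constant $D$, the exponents in Theorem 1 do not match. At $D=2$ the price lies between $\Omega(\sqrt d/\log d)$ and $O(d/\log d)$. Proposition 5 is an upper bound only. None of our results certifies the particular KL and $L_0$ heads of KoALA.

## Impact Statement

These results support rejection as a defense when the attack norm is unknown. They do not cover perturbations with special spatial or semantic structure. A certificate for embeddings applies to inputs only together with a bound on the encoder.

## A Proof of Theorem 1

Write $S_v(k)=\sum_{i\le\min(k,d)}v_i^*$ for integers $k\ge1$. Then $S_v(k)$ is nondecreasing and $S_v(k)/k$ is nonincreasing. For $v\ne0$, define the symmetric ball
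$$K(v)=\{\delta:S_\delta(k)\le S_v(k)\text{ for }1\le k\le d\}.$$
Ky Fan's dominance theorem (Bhatia, 1997, Chapter IV) states that $\delta\in K(v)$ implies $\|\delta\|\le\|v\|$ in every symmetric norm. Hence every symmetric ball containing $v$ contains $K(v)$.

### A.1 Rounding a perturbation to a staircase

Let $n=\lceil\log d/\log D\rceil$. For a staircase $a$ of length $n$, put
$$g_a(k)=\max_{0\le j\le n}D^{a_j}\min(1,k/D^j),\qquad K_a=\{\delta:S_\delta(k)\le g_a(k)\text{ for }1\le k\le d\}.$$
Each $K_a$ is a symmetric ball containing the $\ell_1$ ball of radius $D^{a_0}$. If $a\le a'$, then $K_a\subseteq K_{a'}$. Adding an integer $i$ to every entry of $a$ gives $K_{a+i}=D^iK_a$.

**Proposition A.1.** *For every $v\ne0$ there is a staircase $a$ with $K_a\subseteq K(v)$ and $v\in DK_a$.*

*Proof.* Set $a_j=\lfloor\log_DS_v(D^j)\rfloor$. This is a staircase because $S_v(D^j)\le S_v(D^{j+1})\le DS_v(D^j)$.

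The two monotonicity properties of $S_v$ give
$$S_v(k)\ge S_v(D^j)\min(1,k/D^j)\quad\text{for every }j.$$
Thus $S_v\ge g_a$, so $K_a\subseteq K(v)$.

Now fix $k\le d$ and choose $j<n$ with $D^j\le k\le D^{j+1}$. If $a_{j+1}=a_j$, then
$$S_v(k)\le S_v(D^{j+1})<D^{a_j+1}\le Dg_a(k).$$
If $a_{j+1}=a_j+1$, then
$$S_v(k)\le\frac{k}{D^j}S_v(D^j)<\frac{k}{D^j}D^{a_j+1}=D\cdot D^{a_{j+1}}\frac{k}{D^{j+1}}\le Dg_a(k).$$
Hence $v\in DK_a$. ∎

### A.2 Incomparable staircases form a deletion code

The *word* of a staircase is its sequence of $n$ steps. A set of words corrects one deletion if no two of them have a common subsequence of length $n-1$.

**Proposition A.2.** *The bounds and values of $W_n$ in Theorem 1 hold.*

*Proof.* **Lower bound.** A staircase with word $\omega$ satisfies
$$\sum_{j=0}^na_j=(n+1)a_0+\sum_{i=1}^n(n+1-i)\omega_i.$$
At least $2^n/(n+1)$ words give the last sum the same residue modulo $n+1$. These words form a Varshamov–Tenengolts code. Choose $a_0$ for each of them so that all totals $\sum_ja_j$ are equal. Distinct sequences with equal totals are incomparable.

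**Reduction to codes.** Let $n\ge1$. Fix a word $z$ of length $n-1$, with partial sums $s_0=0,s_1,\dots,s_{n-1}$. Insert a $0$ or a $1$ after position $i\in\{0,\dots,n-1\}$. The resulting staircases starting at height zero are, respectively,
$$u^i_j=\begin{cases}s_j&j\le i,\\ s_{j-1}&j>i,\end{cases}\qquad\qquad v^i_j=\begin{cases}s_j&j\le i,\\ s_{j-1}+1&j>i.\end{cases}$$
Since $s_{j-1}\le s_j\le s_{j-1}+1$,
$$u^0\le u^1\le\dots\le u^{n-1}\le v^{n-1}\le\dots\le v^0\le u^0+1.$$
So the integer translates of all these staircases form one chain. This chain contains every staircase whose word has $z$ as a subsequence, and an antichain meets it at most once.

The words of an antichain are therefore distinct and correct one deletion. This gives $W_n\le\mathrm{Del}_n$.

**Size of a code.** We recall the count of Kulkarni & Kiyavash (2013). Let $n\ge2$, and give each word of length $n-1$ a weight equal to the reciprocal of its number of runs. A word of length $n$ with $r$ runs has exactly $r$ subsequences of length $n-1$, each with at most $r$ runs. Their total weight is at least one. Different codewords have disjoint sets of such subsequences, so
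$$\mathrm{Del}_n\le\sum_{r=1}^{n-1}\frac2r\binom{n-2}{r-1}=\frac{2}{n-1}\sum_{r=1}^{n-1}\binom{n-1}{r}=\frac{2^n-2}{n-1}.$$

**Small cases.** The staircases of length $0$ form a chain, as do those of length $1$. The bounds above give $W_2=2$ and $W_3\ge2$. Every word of length $3$ contains $00$ or $11$ as a subsequence, so $\mathrm{Del}_3\le2$. ∎

### A.3 Incomparable staircases give incompatible threats

**Proposition A.3.** *Let $b=2D$, $b^n\le d$ and $W=W_n$. There are nonzero vectors $v^1,\dots,v^W\in\mathbb R^d$ with $v^l\notin DK(v^i)$ whenever $l\ne i$.*

*Proof.* For a staircase $a$, define
$$\psi(t)=\min_{0\le i\le n}b^{a_i}(1+t/b^i),\qquad t\ge0.$$
This function is positive, increasing and concave. Let $v_1=\psi(1)$ and $v_k=\psi(k)-\psi(k-1)$ for $2\le k\le d$. These entries are nonnegative and nonincreasing, so $S_v(k)=\psi(k)$ for $k\le d$.

Every staircase satisfies $a_j\le a_i+\max(0,j-i)$. Hence each term in the minimum defining $\psi(b^j)$ exceeds $b^{a_j}$. The term $i=j$ equals $2b^{a_j}$. Therefore
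$$b^{a_j}<S_v(b^j)\le2b^{a_j}\qquad(0\le j\le n).$$

Apply this construction to an antichain $a^1,\dots,a^W$. For $l\ne i$ there is a $j$ with $a^l_j\ge a^i_j+1$. At that $j$,
$$S_{v^l}(b^j)>b^{a^i_j+1}=D\cdot2b^{a^i_j}\ge DS_{v^i}(b^j).\qquad∎$$

### A.4 Proof of Theorem 1

**Upper bound.** Let $n=\lceil\log d/\log D\rceil$. Call a staircase $a$ *safe* if $K_a$ is $\alpha$-defensible. Subsets of defensible sets are defensible. By Proposition A.1, every symmetric ball contains some $K_a$. So if no staircase is safe, there is nothing to prove.

Suppose first that safe staircases have arbitrarily large $a_0$. Then the $\ell_1$ ball of every radius $r$ is $\alpha$-defensible. All successes $(x,y)$ of the corresponding detector with $\|x\|_1\le r/2$ have the same label. Thus
$$\max_y\Pr[Y=y]\ge1-\alpha-\Pr[\|X\|_1>r/2].$$
Letting $r\to\infty$ shows that a constant detector has risk at most $\alpha$ against every threat.

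Otherwise, only finitely many safe staircases lie above any given one. Each safe staircase therefore lies below a maximal safe staircase. The maximal ones form an antichain $a^1,\dots,a^k$, so $k\le W_n$. Choose heads with $R_{K_{a^i}}(f_i)\le\alpha$, and let $f$ be their agreement. By (1), $f$ has risk at most $W_n\alpha$ against $\bigcup_iK_{a^i}$.

It remains to show that this union contains $K/D$ for every $\alpha$-defensible symmetric ball $K$. Take $0\ne v\in K$, and let $a$ be given by Proposition A.1. Since $K_a\subseteq K(v)\subseteq K$, the staircase $a$ is safe. Hence $a\le a^i$ for some $i$, and $v/D\in K_a\subseteq K_{a^i}$.

**Lower bound.** Let $n=\lfloor\log d/\log(2D)\rfloor$, and take the vectors of Proposition A.3. Put mass $1/2$ at the origin with label 1. Put mass $\alpha=1/(2W)$ at each $v^i$ with label 2. Let $K^i=DK(v^i)$.

Each $K^i$ is $\alpha$-defensible. To see this, output 1 at the origin, 2 at every $v^l$ with $l\ne i$, and $\bot$ elsewhere. Since $\pm v^l\notin K^i$, this detector fails only at $v^i$.

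Now let $f$ be any detector. If $f(v^i)=2$ for some $i$, then $f$ fails at the origin against $K^i/D$, which contains $v^i$. Otherwise $f$ fails on all of class 2. In both cases
$$\max_iR_{K^i/D}(f)\ge\tfrac12=W\alpha.$$
Together with Proposition A.2, this proves the theorem. ∎

**Remark.** Permutation symmetry cannot be dropped. In $\mathbb R^2$, take $v^i=((2D)^i,(2D)^{-i})$ and replace $K(v^i)$ by the centered box with corner $v^i$. The same argument works for every $W$, so the price for weighted $\ell_\infty$ norms is infinite.

## B Proofs of the Remaining Guarantees

### B.1 Proof of Corollary 2

The two indices in Theorem 1 are $\lceil\nu\rceil$ and $\lfloor\nu-\nu/(1+\log D)\rfloor$. Also $W_n=\Theta(2^n/(n+1))$.

In part 1 we have $\nu/(1+\log D)\le4$, so both indices are $\nu+O(1)$. In part 2 both are $(1+o(1))\nu$. In part 4 both belong to $\{2,3\}$.

For part 3, write $\log D=\sqrt{\log d}-s$ with $s=O(\log\log d)$. Then $\nu=\sqrt{\log d}+s+o(1)$, and part 1 gives
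$$\log A(d,D)-\log D=2s-\tfrac12\log\log d+O(1).$$
Since $A(d,D)$ is nonincreasing in $D$, the threshold is at $s=\frac14\log\log d+O(1)$. ∎

### B.2 Proof of Proposition 3

Let $s=\sqrt d$. Place two equiprobable classes at $0$ and at $\Delta=se_1+(1,\dots,1)$. Then $\|\Delta\|_1=s(1+s)$ and $\|\Delta\|_\infty=1+s$.

Give $K_1$ radius $Ds$ and $K_\infty$ radius $D$. Each radius is less than half the corresponding norm of $\Delta$. So the nearest-point classifier in that norm has risk zero.

The point $se_1$ belongs to both $K_1/D$ and $\Delta+K_\infty/D$. Whichever label a classifier gives it, one class fails against one of these threats. ∎

### B.3 Proof of Corollary 4

Let $K$ satisfy the hypothesis. For each $y$, choose a compact set $G_y$ of conditional probability at least $1/2$ on which the given detector succeeds with label $y$. For $j\ne y$, the set $G_j-G_y$ avoids $K+2tB_2$. Hence $(G_j+tB_2)-(G_y+tB_2)$ avoids $K$.

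Output $y$ on $G_y+tB_2$, and reject elsewhere. This detector succeeds against $K$ whenever $X\in G_Y+tB_2$.

By Gaussian isoperimetry, the $r$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-r^2/2}$ (Boucheron et al., 2013). Apply this to the preimage of $G_y$ with $r=t/\sigma$. It follows that $K$ is $(\alpha/d)$-defensible.

Now apply Theorem 1 at level $\alpha/d$ with $D=2$. For $n=\lceil\log d\rceil$ we have $W_n\le2^{n-1}<d$. ∎

### B.4 Proof of Proposition 5

A *template* is a nonincreasing vector in $\{0,1,D,\dots,D^{Q-1}\}^d$ that is constant on each of the $L$ index blocks $[D^l,D^{l+1})$. There are $\binom{L+Q}{Q}$ templates. Take one head for each template $u$ such that $T_u=\{\delta:\delta^*\le u\}$ is $\alpha$-defensible.

Let $T$ be solid and $\alpha$-defensible. Let $\delta\in T^{(D)}\cap\{-q,\dots,q\}^d$, with witness $v\in T$. For each $i$, let $j$ be the first index of its block. Define $u_i$ by rounding $\delta_j^*$ up to an allowed value. Then $u$ is a template. Since $\min(Dj,d)\ge i$,
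$$\delta_i^*\le u_i\le D\delta_j^*\le v^*_{\min(Dj,d)}\le v_i^*.$$
Thus $\delta\in T_u\subseteq T$. In particular $T_u$ has a head, and (1) completes the proof. ∎

### B.5 Proof of Theorem 6

**Construction.** Take $D=2$ and $n=\lceil\log d\rceil$. There are $2^n<2d$ staircases $a$ with $a_0=0$. For each of them and each pair $y<j$ of observed labels, let
$$\rho=\min\{\lambda\ge0:(C_j-C_y)\cap\lambda K_a\ne\emptyset\}>0.$$
This is a linear program of polynomial size, because $S_\delta(k)=\min_\theta\{k\theta+\sum_i(|\delta_i|-\theta)_+\}$. Its dual supplies a vector $w$ with
$$\max_{\delta\in K_a}\langle w,\delta\rangle=1,\qquad \min_{x\in C_j}\langle w,x\rangle-\max_{x\in C_y}\langle w,x\rangle=\rho.$$

Assign the halfspace $\{\langle w,\cdot\rangle\le\max_{C_y}\langle w,\cdot\rangle\}$ to class $y$, and $\{\langle w,\cdot\rangle\ge\min_{C_j}\langle w,\cdot\rangle\}$ to class $j$. Let $P_y$ be the intersection of all halfspaces assigned to $y$. The sets $P_y$ are disjoint, and $C_y\subseteq P_y$. Output $y$ on $P_y$ for each observed label $y$, and $\bot$ elsewhere.

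**Part 1.** Let $\delta\in P_j-P_y$. By Proposition A.1 there are an integer $i$ and a staircase $a$ with $a_0=0$ such that
$$2^iK_a\subseteq K(\delta),\qquad\delta\in2^{i+1}K_a.$$
For the corresponding $w$ and $\rho$, we have $\rho\le\langle w,\delta\rangle\le2^{i+1}$. Hence some $u\in C_j-C_y$ lies in $2^{i+1}K_a\subseteq2K(\delta)$. Dominance gives $\|u\|\le2\|\delta\|$ in every symmetric norm.

**Part 2.** For a fixed $y$, consider the events $\{Y=y,\ X\in H\}$, where $H$ is an open halfspace or all of $\mathbb R^d$. They have VC dimension $O(d)$. Apply the $\epsilon$-net theorem (Haussler & Welzl, 1987) and a union bound over $y$. With probability at least $1-\beta$, every such event containing no training example has probability
$$O\big((d\log N+\log(m/\beta))/N\big).$$
The event $f(X)\ne Y$ is covered by at most $2dm^2$ such events: one for each assigned halfspace and one for each unobserved label. ∎

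### B.6 Proof of Theorem 7

We use three facts.

- For a unit vector $w\in M$, we have $\langle w,z\rangle\le\|\Pi z\|_2$. Equality holds for $w=\Pi z/\|\Pi z\|_2$ when $\Pi z\ne0$.
- $\mathbb E\|\Pi Z\|_2^2=H_d/2$ (Amelunxen et al., 2014, the statistical dimension of the reflection chamber $M$).
- A 1-Lipschitz function of $Z$, such as $\|\Pi Z\|_2$, has variance at most one. It exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013).

Suppose $\gamma(K)>0$. Fix $y\ne j$, and write $\Delta=c_j-c_y$ and $U=U_{yj}$. By separation, some unit vector $w$ satisfies
$$\langle w,\Delta^*\rangle-\max_{\delta\in K}\langle w,\delta\rangle\ge\gamma(K).$$
Replacing $w$ by $w^*$ preserves the maximum and does not decrease the first term. So we may take $w\in M$. Since $UK=K$,
$$\langle w,U(\Delta-\delta)\rangle\ge\gamma(K)\quad\text{for all }\delta\in K.\tag{2}$$

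**Part 1.** Suppose $x$ is accepted as $y$ and $x+\delta$ as $j$, with $\delta\in K$. Then (2) gives
$$\gamma(K)\le\langle w,U_{yj}(x-c_y)\rangle+\langle w,U_{jy}(x+\delta-c_j)\rangle\le2\tau.$$

**Part 2.** Condition on $Y=y$. For each $j\ne y$, the events $s_{yj}(X)>\tau$ and $\langle w,UZ\rangle>u$ each have probability at most $\alpha/(2m)$. Outside all of these events, $X$ passes the test for label $y$. Moreover, for every $j\ne y$ and $\delta\in K$,
$$s_{jy}(X+\delta)\ge\langle w,U(\Delta-\delta-\sigma Z)\rangle\ge\gamma(K)-\sigma u>\tau.$$
No other label passes anywhere on $X+K$, including at $X$. The detector therefore succeeds.

**Part 3.** Scale so that $\sigma=1$, and assume $g=\sqrt{H_d/2}-4>0$. Choose $L>g$ with $\Pr[\|Z\|_\infty>L/4]\le1/8$. Set $c_1=0$ and $c_2=\Delta=L(d,d-1,\dots,1)$.

Let $f$ be any detector. If $\Pr[f(\Delta+Z)=2]\le1/2$, its clean error is at least $1/4$, and any sufficiently small ball proves the claim.

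Assume otherwise. The mean of $\|\Pi(-Z)\|_2$ is at least $\sqrt{H_d/2}-1$. By Chebyshev's inequality, this variable is below $g+1$ with probability at most $1/4$. So there is a vector $z$ with
$$f(\Delta+z)=2,\qquad\|z\|_\infty\le L/4,\qquad\|\Pi(-z)\|_2\ge g+1.$$
Put $w=\Pi(-z)/\|\Pi(-z)\|_2$ and
$$K=\{\delta:\langle w,\delta^*\rangle\le\langle w,\Delta\rangle-g\}.$$
This is a symmetric ball, since $\delta\mapsto\langle w,\delta^*\rangle$ is a symmetric norm and $\langle w,\Delta\rangle\ge L>g$. It has $\gamma(K)\ge g$, since $\langle w,\delta\rangle\le\langle w,\delta^*\rangle$.

A class-1 input $Z$ satisfies $\|Z\|_\infty\le L/4$ and $\langle w,Z\rangle\ge-1$ with probability at least $0.84-0.125>1/2$. For such an input, $\delta=\Delta+z-Z$ is nonnegative and nonincreasing. Hence
$$\langle w,\delta^*\rangle=\langle w,\delta\rangle\le\langle w,\Delta\rangle-(g+1)+1,$$
so $\delta\in K$. This perturbation moves $Z$ to $\Delta+z$, which $f$ labels 2. Thus $R_K(f)>1/4$. ∎
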